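# CESÀRO POTENTIALS OF FINITELY SUPPORTED CHARGES AND POLICY IMPROVEMENT IN NULL RECURRENT MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Yasuda [14] attached to a denumerable Markov matrix $P$ a potential $Hf$, the Cesàro limit of the sums $H_nf=\sum_{k<n}(P^k-P^*)f$. He expressed the gain of a policy improvement in a Markov decision process (MDP) as such a potential plus a regular function. His main improvement theorems suppose that the recurrent classes are finite, and on a finite class the Cesàro mean only removes the period. The definition also covers null recurrent chains. We ask what the mean removes there, and whether a change of policy can create a need for it.

The ordinary limit of $H_nf$ is the subject of the recurrent potential theory of Kemeny and Snell [6]. For a finitely supported $f$ of total mass zero the sums are bounded (Kemeny, Snell and Knapp [7]), so Abel and Cesàro summability agree. They converge for lattice random walks (Spitzer [12]) and for the normal chains of [6], on which see also Yackel [13]. Orey [9] showed that not every chain is normal. For general aperiodic chains, Gomilko and Tomilov [5] proved that the differences of a renewal sequence are square summable, although they need not be summable. Chevyrev and Korepanov [4] gave rates at which a null chain forgets a time shift, and Aaronson [1] obtained ratio limits along sets of density one under regularity assumptions. We know of no earlier bound on how often $H_nf$ can oscillate.

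We treat irreducible null recurrent matrices and functions of finite support. Let $G(n)$ be the expected number of visits to the starting state up to time $n$. We prove the following.

(1) If $P$ is aperiodic and $f$ has total mass zero, then at a fixed state $H_nf$ moves by $\varepsilon$ at most $K\varepsilon^{-2}\{1+\log (G(n_2)/G(n_1))\}$ times between $n_1$ and $n_2$. Neither factor can be improved in general.

(2) If $Hf$ exists, then $H_nf\to Hf$ along a set of density one. At a given accuracy, the exceptional times in $[N,2N]$ lie in a bounded number of intervals of length $o(N)$.

(3) The mean is superfluous if $\liminf G(Ln)/G(n)>1$ for some $L$. If this condition fails, there is an aperiodic chain with a comparable $G$ for which the mean is needed.

(4) A change in a single row can make the mean necessary for a chain that was normal. All local changes of $P$ are normal if and only if, for each finite set, the points of last exit and next entrance have a joint limit law. A policy improvement formula then holds with ordinary limits, provided the old reward has total mass zero.

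The main tool is Lemma 3. Potentials occur as derivatives with respect to the transition law, as in Schweitzer [11]. We show that the relevant derivative is close to a difference quotient of monotone functions, uniformly in the law of the return time. This uniformity is in the spirit of Neyman's renewal theorem [8]. The passage from such an approximation to a count of oscillations is familiar from real interpolation (Pisier and Xu [10]).

## 2. Potential theory of a null chain

Let $P$ be a Markov matrix on a denumerable set $S$, and $\{X_n\}$ the corresponding chain. The following assumption is in force throughout.

ASSUMPTION 1. $P$ is irreducible and null recurrent.

Then $P^n_{ij}\to0$, so $P^*=0$ and $H_n=\sum_{k<n}P^k$. Fix a state $o$. Let $\tau$ be the first positive time at $o$, let $F$ be its law under $\mathbb P_o$, and let $\alpha$ be the invariant measure with $\alpha_o=1$. Put

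$$u_n=P^n_{oo},\qquad G(t)=\sum_{0\le n\le t}u_n. \tag{2.1}$$

The function $G$ is subadditive, $G\ge1$, $G(t)\to\infty$ and $G(t)/t\to0$.

DEFINITION 1. As in [14], $f$ is a *charge* if $\{H_nf\}$ has a finite Cesàro limit $Hf$ at every state. We call $f$ *balanced* if it has finite support and $\alpha f=0$.

DEFINITION 2. Let $F$ be any probability law on $\{1,2,\dots\}$, with renewal sequence $\{u_n\}$, and let $\sigma$ be a finite signed measure on $\mathbb Z_+=\{0,1,\dots\}$. Put $\bar\sigma(t)=\sigma((t,\infty))$ for $t\ge0$, $\bar\sigma(t)=0$ for $t<0$, and

$$b_F[\sigma](t)=\sum_{k\ge0}u_k\,\bar\sigma(t-k). \tag{2.2}$$

We call $\sigma$ *admissible* for $F$ if there is a $\sigma'$ such that $|\sigma'|$ is at most a multiple of $F$ and $\sum_n|\bar\sigma(n)-\bar\sigma'(n)|<\infty$.

Admissible measures form a linear space. We have $b_F[F]=1$ on $[0,\infty)$. Hence $|b_F[\sigma]|\le1$ if $|\sigma|\le F$.

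LEMMA 1. *Let $F$ have infinite mean.*

(a) *If $\bar\sigma-\bar\sigma'$ is summable, then $b_F[\sigma]-b_F[\sigma']\to0$.*

(b) *If $\sigma$ is admissible, then $b=b_F[\sigma]$ is bounded, and $(a*b)(n)=(\sum_x a(x))\,b(n)+o(1)$ for every summable sequence $a$ on $\mathbb Z_+$.*

(c) *Suppose that $|\sigma(x)|\le KF(x+k)$ for all $x$, with some $K$ and $k\ge0$. Then $\sigma$ is admissible. If $F$ is also aperiodic, $b_F[\sigma]$ is a finite linear combination of integer translates of functions $b_F[\rho]$ with $|\rho|\le F$.*

PROOF. Part (a) holds because $u_n\to0$. It gives the boundedness in (b). The rest of (b) follows by dominated convergence from

$$b(n)-b(n-1)=\sigma(\mathbb Z_+)u_n-(u*\sigma)(n)\to0.$$

For (c), the measure $\sigma'(x)=\sigma(x-k)$ has the properties required in Definition 2. With $u_n=0$ for $n<0$,

$$b_F[\sigma'](n)=b_F[\sigma](n-k)+\sigma(\mathbb Z_+)(u_n+\dots+u_{n-k+1}).$$

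So it suffices to represent $\{u_n\}$ in the stated form. We have $b_F[\delta_x](n)=u_n+\dots+u_{n-x+1}$. By aperiodicity the polynomials $1+z+\dots+z^{x-1}$ with $F(x)>0$ have no common zero. Bézout's identity for finitely many of them gives the representation. ∎

Let $a_j(x)=\mathbb P_o(X_x=j,\ \tau>x)$. Then $\sum_xa_j(x)=\alpha_j$ and $P^n_{oj}=(u*a_j)(n)$. Since $a_j(x)\,\mathbb P_j(\tau=k)\le F(x+k)$, Lemma 1(c) applies to $a_j$. For $f$ of finite support, summation gives

$$H_{n+1}f(o)=(\alpha f)\,G(n)-\sum_jf(j)\,b_F[a_j](n). \tag{2.3}$$

In particular a charge of finite support is balanced. If $T\ge0$ is the hitting time of $o$, then

$$H_nf(i)=\mathbb E_i\sum_{k<T\wedge n}f(X_k)+\mathbb E_i[H_{n-T}f(o);\,T\le n]. \tag{2.4}$$

For balanced $f$ the sequence $H_nf(o)$ is bounded and its differences tend to zero. Therefore

$$H_nf(i)-H_nf(o)\to g(i):=\mathbb E_i\sum_{k<T}f(X_k). \tag{2.5}$$

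The function $g$ is bounded and satisfies $(I-P)g=f$. By (2.5), questions of convergence need to be examined only at $o$.

## 3. Theorems on the partial sums

In this section we prove an estimate that is uniform over all renewal processes, deduce (1)–(3), and construct the examples. The letter $C$ denotes absolute constants, and $\|\cdot\|$ is the supremum norm on $\mathbb R$.

For a finite signed measure $\sigma$ on $\{1,2,\dots\}$ put

$$A_\sigma\varphi(t)=\sum_x\sigma(x)\{\varphi(t)-\varphi(t-x)\}.$$

If $\theta$ is the indicator of $[0,\infty)$, then $A_\sigma\theta=\bar\sigma$.

Let $\nu\ne0$ be a finite positive measure on $\{1,2,\dots\}$, and $\{Z_s\}$ the compound Poisson process with jump measure $\nu$. Let $\mu_q^\nu$ be the law of $Z$ at an independent exponential time of rate $q$. Convolution with $\mu^\nu_q$ is the contraction $R_q^\nu=q(q+A_\nu)^{-1}$. All these operators commute.

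The function

$$\Psi_\nu(m)=\sum_x\nu(x)(1-e^{-x/m}),\qquad \Psi_\nu(0)=\sum_x\nu(x),$$

is continuous and strictly decreasing to zero, and $\Psi_\nu(m/2)\le2\Psi_\nu(m)$. For $m\ge0$ and all $t$,

$$\bar\nu(m)\le2\Psi_\nu(m),\qquad \mu_q^\nu[t,t+m]\le\frac{3q}{\Psi_\nu(m)},\qquad \mu_q^\nu(m,\infty)\le\frac{2\Psi_\nu(m)}q, \tag{3.1}$$

$$1/2\le G(m)\Psi_F(m)\le3. \tag{3.2}$$

To see this, let $U=\int_0^\infty\mathbb P(Z_s\in\cdot)\,ds$. The Laplace transforms of $U$ and $\mu_q^\nu$ at $1/m$ are $1/\Psi_\nu(m)$ and $q/(q+\Psi_\nu(m))$. Since $U[t,t+m]\le U[0,m]$, we get $1-e^{-1}\le U[0,m]\Psi_\nu(m)\le e$. Now use $\mu_q^\nu\le qU$, Markov's inequality, and the fact that $U\{n\}=u_n$ when $\nu=F$.

For $m>0$ let $\mathcal B_m$ consist of the bounded continuous real functions whose Fourier transform is supported in $[-1/m,1/m]$. Let $\mathcal B_0$ consist of all bounded Borel functions. Convolution with a finite signed measure preserves $\mathcal B_m$. We use Bernstein's inequality [2, Chapter 11]: if $m>0$ and $\varphi\in\mathcal B_m$, then $\varphi'\in\mathcal B_m$ and $\|\varphi'\|\le\|\varphi\|/m$.

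LEMMA 2. *Let $|\sigma|\le\nu$, $R=R_1^\nu$, $m\ge0$ and $\varphi\in\mathcal B_m$. Then*

$$\|RA_\sigma\varphi\|\le\bigl(4+6\sqrt{\bar\nu(m)}\bigr)\|\varphi\|.$$

PROOF. Let $|\rho|\le\nu$, and let $N_x$ be the number of jumps of $Z$ of size $x$ up to time $s$. The variable

$$M=\sum_{x:\,\nu(x)>0}\frac{\rho(x)}{\nu(x)}\,(N_x-s\nu(x))$$

satisfies $\mathbb EM^2\le s\|\rho\|_1$, where $\|\rho\|_1=\sum_x|\rho(x)|$. A Poisson variable $N$ obeys $\mathbb E[N\chi(N)]=\mathbb E[N]\,\mathbb E[\chi(N+1)]$ for bounded $\chi$ (see Chen [3]). This gives

$$\mathbb E[M\varphi(t-Z_s)]=-s\,\mathbb E[(A_\rho\varphi)(t-Z_s)].$$

Apply the Schwarz inequality, divide by $s$ and integrate against $e^{-s}ds$. We obtain

$$\|RA_\rho\varphi\|\le2\sqrt{\|\rho\|_1}\,\|\varphi\|. \tag{3.3}$$

This settles the case $m=0$.

Let $m>0$. Write $\nu=\nu_0+\nu_1$ and $\sigma=\sigma_0+\sigma_1$, where the index $0$ denotes restriction to $x\le m$. Put $y=R\varphi$ and $a=\sum_xx\,\nu_0(x)$. For $x\le m$, Bernstein's inequality gives

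$$|y(t)-y(t-x)-xy'(t)|\le x^2\|y''\|/2\le x\|y'\|/2.$$

Hence $\|A_{\nu_0}y\|\ge a\|y'\|/2$, while $\|A_{\sigma_0}y\|\le a\|y'\|$. Moreover $A_{\nu_0}y=(I-R)\varphi-RA_{\nu_1}\varphi$. By (3.3),

$$\|A_{\sigma_0}y\|\le2\|A_{\nu_0}y\|\le\bigl(4+4\sqrt{\bar\nu(m)}\bigr)\|\varphi\|.$$

Adding (3.3) for $\rho=\sigma_1$ proves the lemma. ∎

For $|\sigma|\le\nu$ and $|\lambda|\le1/2$ put

$$\Phi_{q,\lambda}=R_q^{\nu+\lambda\sigma}\theta,\qquad D_q=q^{-1}(R_q^\nu)^2\bar\sigma. \tag{3.4}$$

Thus $\Phi_{q,\lambda}$ is a distribution function, and $-D_q$ is its derivative in $\lambda$ at $0$.

LEMMA 3. *For all $\nu$, all $|\sigma|\le\nu$, all $q>0$ and $0<\lambda\le1/2$,*

$$\Bigl\|D_q-\frac{\Phi_{q,-\lambda}-\Phi_{q,\lambda}}{2\lambda}\Bigr\|\le C\lambda. \tag{3.5}$$

PROOF. Dividing $\nu$ and $\sigma$ by $q$, we may take $q=1$. Let $\theta_1$ be the distribution function whose density is proportional to $(t^{-1}\sin(t/4))^4$. Put $\theta_m(t)=\theta_1(t/m)$ for $m>0$, and $\theta_0=\theta$. Then $\theta_m\in\mathcal B_m$, and $|\theta_m(t)-\theta(t)|\le C(1+|t|/m)^{-2}$ for $m>0$.

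Let $J\ge0$ be the least integer with $\Psi_\nu(0)\le2^J$. Define $m_j>0$ by $\Psi_\nu(m_j)=2^j$ for $0\le j<J$, and put $m_J=0$. Then

$$\theta=\sum_{j=0}^J\varphi_j,\qquad \varphi_0=\theta_{m_0},\qquad \varphi_j=\theta_{m_j}-\theta_{m_{j-1}}\quad(j\ge1),$$

and $\varphi_j\in\mathcal B_{m_j}$.

For $|\xi|\le1/2$ write $\nu_\xi=\nu+\xi\sigma$ and $R_\xi=R_1^{\nu_\xi}$. We have $\nu/2\le\nu_\xi\le3\nu/2$. For $j\ge1$ we have $|\varphi_j(t)|\le C(1+|t|/m_{j-1})^{-2}$. Summing the second bound of (3.1) over intervals of length $m_{j-1}$ gives

$$\|R_\xi\varphi_j\|\le C2^{-j}.$$

For $j=0$ this bound is trivial.

Next, $|\sigma|\le2\nu_\xi$, $\bar\nu_\xi(m_j)\le3\cdot2^j$, and $\partial_\xi^rR_\xi=(-1)^rr!\,(R_\xi A_\sigma)^rR_\xi$. Applying Lemma 2 once and three times, we get

$$\|\partial_\xi R_\xi\varphi_j\|\le C2^{-j/2},\qquad \|\partial_\xi^3R_\xi\varphi_j\|\le C2^{j/2}.$$

A symmetric difference quotient with step $\lambda$ differs from the derivative by at most twice the supremum of the first derivative. It also differs by at most $\lambda^2/6$ times the supremum of the third derivative. So the left side of (3.5) is at most

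$$C\sum_{j\ge0}\min\bigl(2^{-j/2},\ \lambda^22^{j/2}\bigr)\le C\lambda .$$

This proves the lemma. ∎

DEFINITION 3. For a function or sequence $y$ and an interval $I$, let $\mathcal N_\varepsilon(y;I)$ be the largest number of pairs $s_1<t_1\le s_2<t_2\le\cdots$ in $I$ with $|y(t_l)-y(s_l)|\ge\varepsilon$ for each $l$.

LEMMA 4. *Let $\nu=F$ be any probability law on $\{1,2,\dots\}$, $|\sigma|\le F$, $b=b_F[\sigma]$ and $\Psi=\Psi_F$. Then, for $t,m\ge0$, $0\le t_1\le t_2$ and $\varepsilon>0$,*

$$b(t)=\int_0^\infty D_q(t)\,\frac{dq}q,\qquad |D_q(t)|\le C\min\Bigl(\frac q{\Psi(t)},\frac{\Psi(t)}q\Bigr), \tag{3.6}$$

$$\mathcal N_\varepsilon(b;[t_1,t_2])\le\frac C{\varepsilon^2}\Bigl(1+\log\frac{G(t_2)}{G(t_1)}\Bigr), \tag{3.7}$$

$$|b(t+m)-b(t)|\le C\bigl(G(m)/G(t)\bigr)^{1/3}. \tag{3.8}$$

PROOF. Write $\mu=\mu_q^F$ and $R=R_q^F$. Since $\mu*\mu=\int_0^\infty q^2se^{-qs}\,\mathbb P(Z_s\in\cdot)\,ds$, we have $\int_0^\infty q^{-2}\mu*\mu\,dq=U$. This gives the first formula, and the integral converges absolutely because $b_F[F]=1$. Further,

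$$|D_q(t)|\le q^{-1}R^2A_F\theta(t)=R(I-R)\theta(t)\le\min\{\mu[0,t],\ 2\mu(t/2,\infty)\}.$$

So (3.1) completes the proof of (3.6).

For (3.7) we may assume $\varepsilon\le2$. Suppose first that $\Psi(t_1)\le2\Psi(t_2)$. Let $0<\delta\le1/2$ and put

$$\zeta(q)=\min\Bigl(\frac q{\Psi(t_2)},\frac{\Psi(t_2)}q\Bigr)^{1/2},\qquad \omega=\int_0^\infty\frac{\mu_q^{F+\delta\zeta(q)\sigma}+\mu_q^{F-\delta\zeta(q)\sigma}}{\zeta(q)}\,\frac{dq}q.$$

By (3.1), each measure in the numerator gives $(t_1,t_2]$ mass at most $C\zeta(q)^2$. Since $\int_0^\infty\zeta(q)\,dq/q=4$, we have $\omega(t_1,t_2]\le C$.

Use Lemma 3 with $\lambda=\delta\zeta(q)$ under the integral in (3.6). With an absolute constant $C_1\ge2$ this gives

$$|b(t)-b(s)|\le C_1\delta+\delta^{-1}\omega(s,t],\qquad t_1\le s<t\le t_2.$$

Take $\delta=\varepsilon/(2C_1)$. Every pair counted in Definition 3 then has $\omega(s_l,t_l]\ge\varepsilon^2/(4C_1)$, so there are at most $C\varepsilon^{-2}$ pairs.

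A general interval can be cut into at most $1+\log_2(\Psi(t_1)/\Psi(t_2))$ intervals of this kind. Each cut point lies strictly inside at most one pair. Now (3.7) follows from (3.2).

For (3.8) put $\eta=\Psi(t)/\Psi(m)$ and $x=q/\Psi(t)$. If $\eta x\le1/4$, then Lemma 3 with $\lambda=\sqrt{\eta x}$ and the second bound of (3.1) give

$$|D_q(t+m)-D_q(t)|\le C\sqrt{\eta x}.$$

If $\eta x>1/4$, the same holds because $|D_q|\le1$. By (3.6) the difference is also at most $C/x$. Finally $\int_0^\infty\min(\sqrt{\eta x},1/x)\,dx/x=3\eta^{1/3}$, and we apply (3.2). ∎

THEOREM 1. *Let $P$ be aperiodic and $f$ balanced. There is a constant $K$, depending on $P$, $f$ and $o$, such that for all $\varepsilon>0$ and $1\le n_1\le n_2$,*

$$\mathcal N_\varepsilon(H_\cdot f(o);[n_1,n_2])\le\frac K{\varepsilon^2}\Bigl(1+\log\frac{G(n_2)}{G(n_1)}\Bigr). \tag{3.9}$$

PROOF. By (2.3) and Lemma 1(c), $H_nf(o)$ is a finite linear combination of translates of functions satisfying (3.7). Translating a nonnegative argument by $k$ changes $G$ by a factor of at most $1+|k|$. Negative arguments add at most one pair, and the count is zero for large $\varepsilon$ by boundedness. Now use $\mathcal N_{\varepsilon+\varepsilon'}(y+z;I)\le\mathcal N_\varepsilon(y;I)+\mathcal N_{\varepsilon'}(z;I)$. ∎

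The next theorem does not require aperiodicity.

THEOREM 2. *Let $f$ be a charge of finite support.*

(a) *There is a constant $K$ such that, for any $\varepsilon,\delta\in(0,1)$ and all large $N$, the set*

$$\{n\in[N,2N]:\ |H_nf(o)-Hf(o)|>\varepsilon\} \tag{3.10}$$

*is covered by at most $K\varepsilon^{-2}$ intervals of length $\delta N$. Consequently there is a set of integers of density one along which $H_nf\to Hf$ at every state.*

(b) *The whole sequence $H_nf$ converges to $Hf$ if*

$$\liminf_{t\to\infty}G(Lt)/G(t)>1\quad\text{for some }L>1. \tag{3.11}$$

PROOF. By (2.3) and Lemma 1, $H_nf(o)=y(n)+o(1)$, where $y$ is a constant multiple of some $b_F[\sigma]$ with $|\sigma|\le F$. Put $\ell=Hf(o)$. Cesàro convergence gives

$$\sum_{n\in I}(y(n)-\ell)=o(N)\quad\text{uniformly over intervals } I\subset[N,2N]. \tag{3.12}$$

(a) Cut the integers of $[N,2N]$ into intervals having between $\delta N/3$ and $\delta N$ elements. For large $N$ the average of $y$ on each is within $\varepsilon/4$ of $\ell$, while $|y(n)-\ell|>3\varepsilon/4$ on (3.10). So each interval meeting (3.10) contains two points at which the values of $y$ differ by at least $\varepsilon/2$. Since $G(2N)\le2G(N)$, (3.7) bounds the number of these intervals by $K\varepsilon^{-2}$.

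As $\delta$ is arbitrary, the exceptional set has density zero for each $\varepsilon$. A diagonal argument and (2.5) give the last assertion.

(b) Iterating (3.11) shows that $\limsup_nG(\delta n)/G(n)\to0$ as $\delta\to0$. By (3.8), $y(n)$ differs from its average over $[n,n+\delta n]$ by at most a constant times $(G(\delta n)/G(n))^{1/3}$. By (3.12) this average tends to $\ell$. ∎

Condition (3.11) holds, for example, when $G$ varies regularly with a positive index. We now show that it cannot be weakened, and that both factors in (3.9) are needed even for charges.

THEOREM 3. *For each of the following there are an aperiodic matrix satisfying Assumption* 1 *and a charge $f$ of finite support with the stated property.*

(a) *$H_nf(o)$ does not converge, and $G/G^\circ$ is bounded above and away from zero. Here $G^\circ$ is the function* (2.1) *of any prescribed matrix that satisfies Assumption* 1 *and violates* (3.11).

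(b) *For some $c>0$ and all small $\varepsilon$, $\limsup_N\mathcal N_\varepsilon(H_\cdot f(o);[N,2N])\ge c\,\varepsilon^{-2}$.*

(c) *For some $c>0$ and all large $N$, $\mathcal N_{1/5}(H_\cdot f(o);[1,N])\ge c\log G(N)$.*

PROOF. Take a positive measure $F_0$ on $\{1,2,\dots\}$, numbers $p_j>0$ and increasing integers $w_j\ge3$ $(j\ge1)$. Put $M_j=(j+1)w_j$ and

$$F_\pm=\tfrac12F_0+\tfrac12\sum_jp_j\,\delta_{M_j\pm w_j}. \tag{3.13}$$

The choices below make $F=F_++F_-$ an aperiodic probability law of infinite mean.

The states are $o$ and two lanes $(\pm,l)$, $l\ge1$. We read $(\pm,0)$ as $o$. From $o$ the chain moves to $(\pm,x-1)$ with probability $F_\pm(x)$, and from $(\pm,l)$ it moves to $(\pm,l-1)$. Its return law is $F$. Let $f$ be $1$ at $(-,1)$, $-1$ at $(+,1)$ and zero elsewhere. It is balanced, and (2.3) gives

$$H_nf(o)=b_F[F_+-F_-](n)=\tfrac12\sum_jp_j\,U(n-M_j-w_j,\ n-M_j+w_j]\ \ge0. \tag{3.14}$$

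Since $M_j-w_j=jw_j$,

$$\sum_{n\le N}H_nf(o)\le G(N)\sum_{j:\,jw_j\le N}p_jw_j,\qquad \sum_{j:\,jw_j\le N}p_j\,jw_j\le2\sum_{x\le N}xF(x)\le4N\Psi_F(N).$$

By (3.2), for each $j_0$ the first sum is at most $G(N)\sum_{j<j_0}p_jw_j+12N/j_0$. Hence it is $o(N)$. So $f$ is a charge and $Hf(o)=0$.

(a) Let $F^\circ$ be the return law of the prescribed matrix. Since (3.11) fails, we can choose each $w_j$ arbitrarily large with $G^\circ(M_j)\le2G^\circ(w_j)$. Put $p_j=1/G^\circ(M_j)$. Because $G^\circ(t)\to\infty$ and $G^\circ(t)/t\to0$, we can arrange that

$$p_1\le1/8,\qquad p_{j+1}\le p_j/2,\qquad p_{j+1}M_{j+1}\ge2p_jM_j.$$

Let $F_0=\frac12F^\circ+(\frac12-\sum_jp_j)\delta_1$. Then $\frac12\Psi_{F^\circ}\le\Psi_{F_0}\le\Psi_{F^\circ}$. For $M_j\le m<M_{j+1}$, the remaining atoms contribute to $\Psi_F(m)$ at most

$$\sum_lp_l\min(1,M_l/m)\le2p_jM_j/m+2p_{j+1}\le6/G^\circ(m),$$

by the subadditivity of $G^\circ$. For $m<M_1$ they contribute at most $2p_1\le2/G^\circ(m)$. By (3.2), $G$ and $G^\circ$ are comparable. Finally (3.14) gives $H_{M_j}f(o)\ge p_jG(w_j)/2$, which stays away from zero.

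(b), (c) Let $F_0$ give equal mass to $2$ and $3$ and none to other points. Take $w_j\ge jM_{j-1}/p_j$ for $j\ge2$, and put $s_j=\sum_{l\ge j}p_l$. Call a return time *long* if it is at least $M_j-w_j$. The others are at most $2M_{j-1}$.

Fix an even $k\ge0$. Let $B$ be the event that half of the first $k$ long return times equal $M_j+w_j$ and the other half equal $M_j-w_j$. Let $Y$ be the number of visits to $o$ between the $k$-th long excursion and the next one, counted from time $0$ if $k=0$. Let $Y'$ be the number of all visits before the $(k+1)$-th long excursion. The pair $(Y,Y')$ is independent of $B$, and

$$\mathbb EY=1/s_j,\qquad \mathbb E[YY']\le2(k+1)/s_j^2.$$

If $B$ occurs and $2M_{j-1}Y'\le w_j$, these $Y$ visits fall in $[kM_j,kM_j+w_j]$. Also

$$\mathbb E[Y;\,2M_{j-1}Y'>w_j]\le2M_{j-1}\mathbb E[YY']/w_j=o(1/s_j).$$

So (3.14) gives, as $j\to\infty$,

$$H_{(k+1)M_j}f(o)\ge\frac{1-o(1)}2\Bigl(\frac{p_j}{s_j}\Bigr)^{k+1}\binom k{k/2}2^{-k}. \tag{3.15}$$

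For (b) take $p_j=2^{-j^2}$, so that $p_j/s_j\to1$, and let $L=\lfloor(8\varepsilon)^{-2}\rfloor$. We have $\binom k{k/2}2^{-k}\ge(2k)^{-1/2}$ for $k\ge2$. Hence, for large $j$, $H_nf(o)\ge2\varepsilon$ at all odd multiples of $M_j$ in $[LM_j,2LM_j]$. By (3.12) it falls below $\varepsilon$ between any two of them. This gives at least $L/2-1$ pairs.

For (c) take $p_j=2^{-j-1}$ and $k=0$. Then $H_{M_j}f(o)\ge1/4-o(1)$, whereas the minimum over $[M_j,2M_j]$ tends to zero. If $M_j\le N<M_{j+1}$, there are thus at least $j-O(1)$ pairs in $[1,N]$. On the other hand $G(N)\le6/\bar F(N)\le6\cdot2^{j+2}$ by (3.1) and (3.2). ∎

## 4. Local policy improvements of MDP

A stationary policy is a Markov matrix together with a reward vector. The improvement formula of [14] uses the potential of the new policy, so we need to know whether convergence of potentials survives a change of policy. In terms of generating functions this requires dividing one convergent series by another, which in general destroys convergence. Lemma 3 permits the division here.

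LEMMA 5. *Let $F$ and $F'$ be probability laws on $\{1,2,\dots\}$ with infinite means, and let $\sigma$ be admissible for $F'$. If $b_F[F']\to c>0$ and $b_F[\sigma]\to s$, both limits being finite, then $b_{F'}[\sigma]\to s/c$.*

PROOF. By Lemma 1(a), applied to both laws, we may suppose that $|\sigma|$ is at most a multiple of $F'$. After subtracting $(s/c)F'$ and rescaling, we may suppose that $s=0$ and $|\sigma|\le F'$. We use (3.4) with $\nu=F'$.

Fix $|\lambda|\le1/2$ and put

$$R=R_q^{cF},\qquad R'=R_q^{F'+\lambda\sigma},\qquad \rho=F'+\lambda\sigma-cF,\qquad y=c^{-1}b_F[\rho].$$

The function $y$ is bounded, vanishes on $(-\infty,0)$ and tends to zero at $+\infty$. The renewal equation gives $A_{cF}\,y=\bar\rho$. By the resolvent identity,

$$(R-R')\theta=q^{-1}RR'\bar\rho=(I-R)R'y.$$

For every $m$, (3.1) gives

$$\|R'y\|\le\sup_{t>m}|y(t)|+6q\|y\|/\Psi_{F'}(m).$$

Hence $\|R\theta-\Phi_{q,\lambda}\|\to0$ as $q\to0$. Since $R$ does not depend on $\lambda$, also $\|\Phi_{q,-\lambda}-\Phi_{q,\lambda}\|\to0$.

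By Lemma 3, $\limsup_{q\to0}\|D_q\|\le C\lambda$ for every $\lambda\in(0,1/2]$. So $\|D_q\|\to0$. Substitute $q=x\Psi_{F'}(t)$ in (3.6) and let $t\to\infty$. Dominated convergence gives $b_{F'}[\sigma](t)\to0$. ∎

### 4.1. Normality under a change of policy

DEFINITION 4. An irreducible Markov matrix $P'$ is a *local change* of $P$ if there are a finite set $E\ni o$ and numbers $\kappa_i>0$ such that

$$P'_{ij}=P_{ij}\quad(i\notin E,\ j\in S),\qquad P'_{ij}=\kappa_iP_{ij}\quad(i\in E,\ j\notin E). \tag{4.1}$$

Every larger finite set also serves as $E$. Any irreducible Markov matrix differing from $P$ in finitely many entries is a local change. Quantities belonging to $P'$ carry a prime.

DEFINITION 5. For a finite set $E\ni o$ and $i,j\in E$, let $\gamma_n^E(i,j)$ be the $\mathbb P_o$-probability that the last state of $E$ visited up to time $n$ is $i$ and the first one visited after time $n$ is $j$. We call $P$ *normal* if both marginals of $\gamma_n^E$ converge for every $E$. We call it *jointly normal* if $\gamma_n^E$ itself converges for every $E$, and then write $\gamma^E$ for the limit.

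The first notion is that of [6], [7], written in terms of exit and entrance laws. If $g$ is bounded and $Pg=g$ outside $E$, optional stopping gives

$$P^{n+1}g(o)=\sum_{i,j\in E}\gamma_n^E(i,j)\,g(j). \tag{4.2}$$

For normal $P$ this converges. Conditioning on the hitting time of $o$ shows that $P^ng$ has the same limit at every state. With $g$ from (2.5) we have $H_nf=g-P^ng$. Hence for a normal chain $H_nf$ converges for every balanced $f$.

Let $\tau_E$ be the first positive time in $E$, and put $F_{ij}(x)=F^E_{ij}(x)=\mathbb P_i(\tau_E=x,\ X_x=j)$. Prefix to such an excursion a shortest path from $o$ to $i$, and append a shortest path from $j$ to $o$. This shows that $F_{ij}$ satisfies the hypothesis of Lemma 1(c). So by Lemma 1(b),

$$\gamma_n^E(i,j)=(a_i*b_F[F_{ij}])(n)=\alpha_i\,b_F[F_{ij}](n)+o(1). \tag{4.3}$$

Both properties in Definition 5 need to be checked only for large $E$. Indeed, let $o\in E_0\subset E$. Put $a_{ik}(x)=\mathbb P_i(X_x=k,\ \tau_{E_0}>x)$, and let $\pi_{lj}$ be the probability that the first state of $E_0$ met from $l$, time $0$ included, is $j$. Then $\bar F^{E_0}_{ij}=\sum_{k,l\in E}(a_{ik}*\bar F^E_{kl})\,\pi_{lj}$. By (4.3) and Lemma 1(b),

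$$\gamma_n^{E_0}(i,j)=\sum_{k,l\in E}\beta_{ki}\,\gamma_n^E(k,l)\,\pi_{lj}+o(1),\qquad \beta_{ki}=\frac{\alpha_i}{\alpha_k}\sum_xa_{ik}(x).$$

Both $\beta$ and $\pi$ have row sums one, the former by the invariance of $\alpha$. This proves the claim.

THEOREM 4. *Every local change of $P$ satisfies Assumption* 1, *and the following are equivalent.*

(a) *$P$ is jointly normal.*

(b) *Every local change of $P$ is jointly normal.*

(c) *Every local change of $P$ is normal.*

*In this case, for $P'$ and $E$ as in* (4.1) *and with $v_i=\kappa_i\alpha'_i/\alpha_i$,*

$$\gamma'^E(i,j)=\frac{v_i\,\gamma^E(i,j)}{\sum_{k,l}v_k\,\gamma^E(k,l)}. \tag{4.4}$$

PROOF. Under $P'$ the set $E$ is reached almost surely from every state, and $F'_{ij}(x)=\kappa_iF_{ij}(x)$ for $x\ge2$. So $P'$ is recurrent. It is null because some $F_{ij}$ has infinite mean.

The same relation shows that $F_{ij}$ and $F'_{ij}$ are admissible for both $F$ and $F'$. By (4.3) for $P'$,

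$$\gamma_n'^E(i,j)=v_i\alpha_i\,b_{F'}[F_{ij}](n)+o(1). \tag{4.5}$$

Decomposition at the last visit to $E$ gives $\bar F'=\sum_{i,j}a'_i*\bar F'_{ij}$. So Lemma 1 and (4.3) give

$$b_F[F'](n)=\sum_{i,j}v_i\,\gamma_n^E(i,j)+o(1). \tag{4.6}$$

Assume (a). Then (4.6) has a positive limit, and each $b_F[F_{ij}]$ converges by (4.3). Lemma 5 and (4.5) give the convergence of $\gamma_n'^E$ to (4.4). This holds for every large $E$, which proves (b). Clearly (b) implies (c).

Assume (c), and fix $E$ and $k\in E$. Let $P'$ arise from $P$ by replacing each row $i\in E$ with the average of that row and the unit mass at $k$. Since the first marginal of $\gamma_n'^E$ converges, (4.6) with $P$ and $P'$ exchanged shows that $b_{F'}[F]$ has a positive limit. Since the second marginal converges, (4.5) shows that $b_{F'}[\sigma_j]$ converges, where $\sigma_j=\sum_iv_i\alpha_iF_{ij}$. By Lemma 5, $b_F[\sigma_j]$ converges. By (4.3), so does

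$$\sum_{i\in E}v_i\,\gamma_n^E(i,j).$$

It remains to vary $k$. Let $Q$ be the Markov matrix of the $P$-chain watched on $E$. The restriction of $\alpha'$ to $E$ is invariant for the watched $P'$-chain. It is therefore a positive multiple of the $k$-th row of $(I-Q/2)^{-1}$. As $k$ runs through $E$, the vectors $(v_i)$ thus form a basis of $\mathbb R^E$. Hence each $\gamma_n^E(i,j)$ converges. ∎

### 4.2. The increase of rewards

Let $r$ and $r'$ be the reward vectors of the policies $P$ and $P'$. Their expected rewards in $n$ steps are $H_nr$ and $H'_nr'$. We call $P'$ *preferable* to $P$ if $\liminf_n(H'_nr'-H_nr)\ge0$ at every state. No mean is taken in this criterion.

THEOREM 5. *Let $P$ be jointly normal and $P'$ a local change of $P$. Let $r$ be balanced for $P$, let $r'$ have finite support, and take $E$ in* (4.1) *to contain both supports. Put*

$$W=Hr,\qquad d=r'+P'W-W.$$

*Then $d$ vanishes outside $E$. If $\alpha'd\ne0$, then $H'_nr'-H_nr$ tends to $+\infty$ or $-\infty$ according to the sign of $\alpha'd$. If $\alpha'd=0$, then*

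$$\lim_n\,(H'_nr'-H_nr)=H'd+h,\qquad h=-\frac{\sum_{i,j}v_i\,\gamma^E(i,j)\,W(j)}{\sum_{i,j}v_i\,\gamma^E(i,j)}. \tag{4.7}$$

PROOF. By (4.2), $H_nr$ converges to $W$, and $W$ differs by a constant from the function (2.5) of $r$. So $W$ is bounded and $(I-P)W=r$. Outside $E$ we have $P'W=PW=W$, and hence $d=0$ there. Summation gives

$$H'_nr'=H'_nd+W-P'^nW.$$

By Theorem 4 and (4.2), $P'^nW\to-h$. If $\alpha'd=0$, then $H'_nd$ converges because $P'$ is normal. Otherwise (2.3) and (2.4) show that it diverges with the sign of $\alpha'd$. ∎

COROLLARY 1. *Under the assumptions of Theorem* 5, *suppose that $d\ge0$. If $d\ne0$, then $P'$ is preferable to $P$. If $d=0$, it is preferable if and only if $h\ge0$.*

PROOF. Every $\alpha'_i$ is positive, so this is contained in Theorem 5. ∎

Formula (4.7) is the null recurrent counterpart of formula (3.9) of [14]. The regular function is now a constant determined by the joint law of exit and entrance.

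### 4.3. Examples

In both examples the only decision is at $o$, where the chain moves to a state $e_+$ with probability $p\in(0,1)$ and otherwise to a state $e_-$. The lanes $(\pm,l)$ lead back to $o$ as in Theorem 3.

First let the chain move from $e_s$ to $(s,x)$, where $x\ge1$ has a fixed law of infinite mean. The sign $s$ is independent of the length of the excursion, so the chain is jointly normal. Let the reward be $1$ at $e_+$, $-1$ at $(+,1)$ and zero elsewhere. Then $W(o)=W(e_+)=W(e_-)=p$. A change from $p$ to $p'$ has $d=0$ and $h=p'-p$. Thus the constant in (4.7) can be nonzero although $P^*=0$.

Next take $F_\pm$ from the proof of Theorem 3(c). For $s,s'\in\{+,-\}$, let the chain move from $e_s$ to $(ss',x-2)$ with probability $F_{s'}(x)$. The return law is $F$ for every $p$.

Let $E$ consist of $o$, $e_\pm$ and the first $L$ states of each lane. With probability tending to one, the exit and entrance points at time $n$ are $e_s$ and $(ss',L)$. For $p=1/2$ both $s$ and $ss'$ are uniformly distributed, so the chain is normal and the sums of every balanced function converge. For general $p$, the function $f$ of Theorem 3 satisfies

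$$H_nf(o)=(2p-1)\,b_F[F_+-F_-](n).$$

For $p\ne1/2$ this is Cesàro summable but does not converge. An arbitrarily small change in one row of a normal chain can therefore make the Cesàro mean necessary.
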